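\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hor}{T^{\frac{\beta+1}{2\beta+1}}}
\newcommand{\mix}{d^{\frac{2\beta}{\beta+4}}T^{\frac{4-\beta}{\beta+4}}}

\title{Joint Minimax Rates in Dimension and Horizon for\\ Semiparametric Contextual Pricing with Multimodal Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regret of semiparametric contextual pricing depends jointly on the horizon $T$ and the covariate dimension $d$. Covariates may be adaptive, purchase quantities are bounded, the demand link is $\beta$-H\"older with $\beta\ge1$, and revenue may have any shape. The best earlier bound for this model multiplies $T^{(\beta+1)/(2\beta+1)}$ by a power of $d$. We show that, up to logarithmic factors, the minimax regret is
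\[
\hor+\sqrt{dT}+\mix .
\]
The upper bound holds for every $d$. It is matched for $d\le\sqrt T$ when $\beta\ge4/3$, and for $d\le T^{3/7}$ when $\beta<4/3$. The third term matters only when $\beta<4/3$, and it disappears under binary demand. The upper bound is information-theoretic and does not give an efficient algorithm.
\end{abstract}

\noindent\textbf{Keywords:} contextual pricing; semiparametric demand; quantity feedback; dimension dependence; information ratio; minimax regret.

\section{Introduction}

A seller who personalizes prices has two things to learn: how covariates move a customer's valuation, and how demand responds to the gap between price and valuation. In the semiparametric model the first is a vector in $\mathbb R^d$ and the second is an unknown curve. Both must be learned from sales at prices that also determine revenue.

\citet{GZMZ} treat this problem with arbitrary covariates, bounded purchase quantities and a $\beta$-H\"older curve, without restricting the shape of revenue. Their main theorem gives regret $\widetilde{\mathcal O}(d^2T^{(\beta+1)/(2\beta+1)})$, and they prove that the exponent of $T$ is optimal. Their lower bound uses a constant covariate and says nothing about $d$. Retuning their finite-sample bound lowers the power of $d$, but a factor of at least $\sqrt d$ remains.

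This paper shows that no such factor is needed, and finds the terms that replace it. For $\beta\ge4/3$ the cost of learning the curve and the cost $\sqrt{dT}$ of learning the vector simply add. For instance, with $\beta=2$ and $d=T^{1/5}$, the regret is still $\widetilde{\mathcal O}(T^{3/5})$. For $\beta<4/3$ the two tasks interact, and a third term is unavoidable.

Two difficulties stand in the way. The first is the search over prices. A multimodal revenue curve may have many competing price regions, and paying for $d$ parameters in each of them produces a multiplicative bound. The second is alignment. Demand data can be shared across customers only if their valuation indices are known accurately. Uniformly random prices are too expensive a source of this accuracy when $\beta<2$.

We handle both by giving information different values. The policy tracks summaries of the unknown instance at all resolutions and accepts more regret per bit for a shorter summary. Common tangents between separated parts of the curve give short summaries that suffice for the search. A small library of reusable price intervals gives short summaries that suffice for alignment. A new lower bound, built from a hidden oscillation in the demand curve, shows that the remaining cost of alignment is real.

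\section{Contributions and Related Literature}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An upper bound with a dimension-free horizon term.} Under the assumptions of \citet{GZMZ}, Theorem~\ref{thm:upper} gives the rate in the abstract. If optimal revenue is bounded away from zero, as it is under binary demand, the third term can be dropped for every $\beta\ge1$.
\item \textbf{Matching lower bounds and a transition at $\beta=4/3$.} Theorem~\ref{thm:lower} shows that both dimension-dependent terms are necessary. In the range of dimensions covered, general quantities can be polynomially harder than binary purchases exactly when $\beta<4/3$.
\end{itemize}
The improvement is statistical. Our policy comes from minimax duality, its guarantee is in expectation, and its logarithmic factor is large. The policy of \citet{GZMZ} runs in polynomial time and has a better logarithmic factor when $d$ is fixed.

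\subsection{Related Literature}

\paragraph{Semiparametric contextual dynamic pricing.}
Table~\ref{tab} lists the closest results that leave the shape of revenue unrestricted. Estimating the index from uniform prices goes back to \citet{JN} and \citet{FGY}. \citet{Tullii} share residual demand estimates across adaptive covariates. \citet{XW26} allow discontinuous binary demand with stochastic covariates in fixed dimension. \citet{WC}, \citet{Chai} and \citet{Fan26} treat smooth links under additional conditions on revenue geometry. Without covariates, the rate $T^{(\beta+1)/(2\beta+1)}$ is due to \citet{WCS}.

\begin{table}[ht]
\centering\small
\caption{Regret without shape restrictions, omitting logarithmic factors.}\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Feedback & Contexts & Smoothness & Regret\\
\midrule
\citet{Tullii} & Binary & Arbitrary & $\beta=1$ & $(dT)^{2/3}$\\
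\citet{GYZ} & Binary & i.i.d. & $\beta=1$ & $d^{1/3}T^{2/3}$\\
\citet{GZMZ} & Quantity & Arbitrary & $\beta\ge1$ & $d^2\hor$\\
This paper & Binary & Arbitrary & $\beta\ge1$ & $\hor+\sqrt{dT}$\\
This paper & Quantity & Arbitrary & $\beta\ge4/3$ & $\hor+\sqrt{dT}$\\
This paper & Quantity & Arbitrary & $1\le\beta<4/3$ & $\hor+\mix$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Information-theoretic regret bounds.}
Charging regret to information gain, and the trace--rank argument in Lemma~\ref{lem:info}, come from \citet{RVR}. The passage from Bayesian to worst-case regret follows \citet{BDKP} and \citet{LS}. Compressed summaries appear in \citet{DVR}, and chains of them in \citet{Gou}. Our summaries borrow from ironing \citep{Myerson} and from well-separated pairs \citep{CK}.

\paragraph{Lower-bound constructions.}
The $\sqrt{dT}$ bound uses the standard splitting into $d$ scalar problems; see \citet{XW24} for a pricing example. Hiding a periodic signal behind a Gaussian projection is the idea of continuous learning with errors \citep{BRST,SZB}. We use it statistically, with no hardness assumption.

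\paragraph{Organization.}
Section~\ref{sec:model} states the model and Section~\ref{sec:alg} constructs the policy. Section~\ref{sec:regret} gives the upper and lower bounds. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:model}

\paragraph{Notation.}
Let $n=\lceil\log_2T\rceil$ and $\alpha=\min\{\beta,2\}$. A number is \emph{dyadic} if it is an integer power of two. To \emph{round} a number is to replace it by the largest multiple of $T^{-10}$ not exceeding it. The constants $C,c>0$ may change between occurrences. They depend only on the fixed primitives $\beta,L_g,b,C_x,C_\theta,r_0$ below, never on $d$ or $T$. We take $T$ larger than such a constant throughout.

\paragraph{Basic Model.}
We use the model of \citet{GZMZ}, in units where the largest price and the largest quantity equal one. In period $t$ the seller sees $\bm x_t\in\mathcal X\subset\mathbb R^d$, with $\|\bm x_t\|_2\le C_x$. The covariate may depend on the entire past. The seller posts $p_t\in[0,1]$ and observes a quantity $y_t\in[0,1]$. The valuation is $v_t=\bm x_t^\top\bm\theta_\star+\epsilon_t$, where $\|\bm\theta_\star\|_2\le C_\theta$. The shocks are i.i.d.\ with mean zero, and $\epsilon_t$ is independent of everything up to the choice of $p_t$.

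\begin{assumption}[Bounded valuations]\label{a1}
For some $b\in(0,1/2)$, $|\epsilon_t|\le b$ and $\bm x^\top\bm\theta_\star\in[b,1-b]$ for all $\bm x\in\mathcal X$.
\end{assumption}

\begin{assumption}[Quantity response]\label{a2}
We have $y_t>0$ if and only if $v_t\ge p_t$. Given $v_t$ and everything up to the choice of $p_t$, the mean of $y_t$ is $q(v_t-p_t)$. The unknown function $q:\mathbb R\to[0,1]$ is positive on $[0,1]$ and zero elsewhere.
\end{assumption}

\begin{assumption}[Smooth link]\label{a3}
The link $g(w)=\E q(\epsilon_t-w)$ has $\lceil\beta\rceil-1$ derivatives on $[b-1,1-b]$. The derivative of that order is H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $L_g$. Both $\beta\ge1$ and $L_g$ are known.
\end{assumption}

\paragraph{Revenue and Regret.}
Expected revenue is $\mathsf{Rev}(\bm x,p)=p\,g(p-\bm x^\top\bm\theta_\star)$. The minimax regret is
\[
\mathfrak R(d,T)=\inf_\pi\ \sup\ \E^\pi\sum_{t=1}^T\Bigl[\max_p\mathsf{Rev}(\bm x_t,p)-\mathsf{Rev}(\bm x_t,p_t)\Bigr],
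\]
where the supremum is over all admissible instances and covariate processes. Fix $r_0\in(0,b^2/4]$. Define $\mathfrak R^+(d,T)$ in the same way over instances with a \emph{revenue floor}, meaning $\max_p\mathsf{Rev}(\bm x,p)\ge r_0$ on $\mathcal X$. Binary demand, $y_t=\one\{v_t\ge p_t\}$, has this floor because the price $b/2$ sells with probability at least $b/2$.

\paragraph{Regularity.}
The link vanishes on $[b,1-b]$, so extending it by zero to $[b-1,\infty)$ preserves its smoothness. By interpolation, its derivatives of order below $\beta$ are bounded by $C$. Fix a common Lipschitz constant $L\ge1$ for all admissible links. For an index $u\in[b,1-b]$ and a residual $w\ge b-1$, put
\[
\rho(u,w)=(u+w)g(w),\qquad R(u)=\max_w\rho(u,w).
\]
Since $\rho\le0$ when $u+w\notin(0,1)$, $R(u)$ is the optimal revenue at index $u$. It is nondecreasing in $u$. The next lemma says that revenue is insensitive to small shifts at nearly optimal prices.

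\begin{lemma}[Stability]\label{lem:stab}
If $w,w'\ge b-1$, $u+w\ge0$ and $s\in(0,1]$, then
\[
|\rho(u,w')-\rho(u,w)|\le s\,\bigl(R(u)-\rho(u,w)\bigr)+C|w'-w|^\alpha/s .
\]
\end{lemma}

\section{Algorithm}\label{sec:alg}

The policy has three components: a reduction to a Bayesian problem, a family of summaries, and a library of probes. Its target regret per period is
\[
\eta=\max\Bigl\{T^{-\frac{\beta}{2\beta+1}},\ (d/T)^{1/2},\ (d/T)^{\frac{2\beta}{\beta+4}}\Bigr\},
\]
where the last entry is omitted under a revenue floor. We may assume $\eta<1$. With $h=\eta^{1/\beta}$,
\begin{equation}\label{eq:budget}
T\eta^2\ge\max\{1/h,\,d\},\qquad\text{and, without a floor,}\qquad T\eta^2\ge d\,h^{3\beta/2-2}.
\end{equation}
Set $\lambda=n^{-3}$ and $\nu=n^{-9}$, and define $j_h$ by $h/2<2^{-j_h}\le h$.

\subsection{Reduction to a Bayesian Problem}

A \emph{finite policy} sees $\bm x_t$ only through its nearest point in a finite $T^{-10}$-net and posts prices on the grid $T^{-10}\mathbb Z\cap[0,1]$. It retains two bits of feedback: $\one\{y_t>0\}$ and a Bernoulli$(y_t)$ draw. An \emph{environment} is an instance together with rules, possibly randomized, for generating covariates and quantities.

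\begin{lemma}[Duality]\label{lem:dual}
Suppose that for every finitely supported prior on environments, some deterministic finite policy has Bayesian regret at most $\mathcal R$. Then one randomized policy has expected regret at most $\mathcal R$ in every environment.
\end{lemma}

Fix such a prior. Within a period, $\E$ and $\Pp$ refer to the posterior given all that the finite policy has seen, including the current covariate. Bars denote posterior means. With $u=\bm x_t^\top\bm\theta_\star$ and $p\ge0$, write
\[
m(p)=g(p-u),\quad r(p)=p\,m(p),\quad r^\star=R(u)=r(p^\star),\quad \bar R=\E r^\star,\quad \Delta(p)=\bar R-\bar r(p).
\]
Let $p^\circ\in[0,1]$ maximize $\bar r$, and put
\[
V^\circ=\bar r(p^\circ),\quad \mu=\bar m(p^\circ),\quad \Delta_0=\Delta(p^\circ),\quad \delta=\bar u-u,\quad M=\Delta_0+\E|\delta|^\alpha .
\]

\subsection{Multiresolution Summaries}

A \emph{level-$j$ cell} is an interval $[i2^{-j},(i+1)2^{-j}]\subset[b-1,6]$ with $i\in\mathbb Z$. For a slope $\varsigma$, let
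\[
f_\varsigma(w)=\varsigma w-\frac1{g(w)+\eta}.
\]
The inequality $(u+w)(g(w)+\eta)\ge V$ is equivalent to $u+Vf_{1/V}(w)\ge0$. In this form the index is the same additive term for every residual. Two separated cells can then be compared, at all slopes at once, through one common tangent.

\begin{lemma}[Bridges]\label{lem:bridge}
Let $I,I'$ be level-$j$ cells at distance at least $2^{-j}$, where $j\le j_h$. There are multiples $w'\in I'$ and $\varsigma_0\in[-2LT,2LT]$ of $T^{-10}$ with the following property. Put $G(\varsigma)=\operatorname{dist}(I,I')\,(\pm(\varsigma-\varsigma_0))_+$, with the plus sign when $I'$ lies to the right of $I$. For all $\varsigma\in[0,T]$,
\[
\max_{I'}f_\varsigma\le\max_If_\varsigma+3G(\varsigma)+\eta,
\qquad\text{and}\qquad
f_\varsigma(w')\ge\max_If_\varsigma+G(\varsigma)-\eta\ \text{ if }G(\varsigma)>0 .
\]
\end{lemma}

We call $(w',\varsigma_0)$ the \emph{bridge} from $I$ to $I'$. For $j=0,\dots,n$, the summary $Z_j$ lists:
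\begin{itemize}
\item if $j\le j_h$, all bridges between level-$j$ cells whose distance lies in $[2^{-j},24\lambda^{-2}2^{-j}]$;
\item if $j=0$, the rounded value of $w_{\mathsf m}=\max\{w:g(w)\ge\mathsf m\}$ for each dyadic $\mathsf m\in[\eta,1]$, or a blank if the set is empty;
\item if $j=j_h$, the rounded Taylor coefficients of $g$ of order below $\beta$ on a grid of mesh $h$ in $[b-1,1]$;
\item the records of all probes created so far with cost $\tau\ge2^{-j}$, as defined in Section~\ref{sec:probes}.
\end{itemize}
Let $\bm\theta^\sharp$ be the nearest point to $\bm\theta_\star$ in a minimal $T^{-10}$-net. We also use the summaries $Z_j^+=(Z_j,\bm\theta^\sharp)$. Each $Z_j^+$ determines $u$ within $CT^{-10}$, and $Z_{j_h}^+$ determines the function $m$ within $C\eta$.

Assign the \emph{sizes} $K(Z_j)=2^j$ and $K(Z_j^+)=d+2^j$. Let $\mathcal I(Z;p)$ be the posterior mutual information between $Z$ and the two bits observed at price $p$. A grid price is \emph{informative} if, for some summary $Z$,
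\begin{equation}\label{eq:informative}
\Delta(p)\le T\eta\,\mathcal I(Z;p)/K(Z).
\end{equation}
A period is \emph{stalled}, for the current summaries, if $\Delta_0>n^{54}\eta$ and no grid price is informative. A random variable $\xi\ge0$ is \emph{small} if $\E\xi\le C\lambda\Delta_0$.

\begin{lemma}[Stalled periods]\label{lem:info}
In a stalled period, the following hold for every summary $Z$ and every $p\ge0$.
\begin{enumerate}
\item[(i)] $\E\bigl(\sqrt{\E[m(p)\mid Z]}-\sqrt{\bar m(p)}\bigr)^2\le CK(Z)\Delta(p)/(T\eta)$, and $\Var\E[u\mid Z]\le CK(Z)\bar R/(T\eta)$.
\item[(ii)] $\Var m(p)\le C\eta\Delta(p)$, $\E\delta^2\le C\eta\bar R$, and $\E|r^\star-V^\circ|\le2\Delta_0$.
\item[(iii)] Let $W\subset[0,6]$ be a closed interval with $K(Z)(1+|W|/h)\le C\lambda^{-2}T\eta^2$. One small $\xi$ satisfies $\E[r(p)\mid Z]\le\bar r(p)+\lambda\Delta(p)+\xi$ for all $p\in W$.
\item[(iv)] There is a small $\xi_1$ such that $|\delta|+\eta\le\lambda\bar R+\xi_1$ and, whenever $r^\star\ge2\eta$, some price $\tilde p\in[p^\star-|\delta|-\eta,\,2p^\star+|\delta|]$ satisfies $r^\star\le2\bar r(\tilde p)+C\lambda\bar R+\xi_1$. Consequently $\bar R\le3V^\circ$.
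\end{enumerate}
\end{lemma}

\subsection{Reusable Probes}\label{sec:probes}

A probe is a short interval of nearly optimal residuals across which demand falls. The integral of demand over it responds almost linearly to the index error $\delta$. Reusing probes keeps the number of unknown intercepts small.

Consider a stalled period. Let $\hat\mu,\hat p,\hat M$ be the largest dyadic numbers not exceeding $\mu,p^\circ,M$. For a dyadic scale $\ell$, define the \emph{cost} $\tau$ and the \emph{tolerance} $x$ by
\[
\tau=\ell+\ell^\alpha/\hat\mu,\qquad x=\hat\mu\tau .
\]
The scale is \emph{active} if $\ell^\alpha\ge nM$ and $\tau\le\hat\mu/(16L)$. Its \emph{label} is $(\ell,\hat\mu,\hat p,\hat M,\lfloor\bar u/\tau\rfloor,\lfloor V^\circ/x\rfloor)$. Since $\bar m(2p^\circ)\le\mu/2$, we have $\mu\le2Lp^\circ$. Hence $\tau\le p^\circ/8$ at active scales.

To \emph{create} a probe, set $\omega=x/p^\circ\le\mu/8$ and $p_1=p^\circ$. Let $p_2$ be the first price above $p_1$ at which $\bar m=\mu-\omega$; it exists because $\bar m(1)=0$. Store the label, the drop $\omega$, the level $\mu_0=\mu$ and the endpoints $w_i=p_i-\bar u$. The probe is \emph{sound} if
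\[
|g(w_1+s)-g(w_2+s)-\omega|\le C_1\nu\omega\qquad\text{for all }|s|\le\nu^2\ell .
\]
Its \emph{record} consists of the soundness indicator and the rounded value of $\int_{w_1}^{w_2}g$. Its \emph{defect} is
\[
\mathcal D=\frac{\nu^4\ell^\alpha}{\hat M}\one\{\text{not sound}\}+\frac1{\omega(w_2-w_1)}\int_{w_1}^{w_2}(\mu_0-g(w))_+\,dw .
\]
The record and the defect are functions of the unknown $g$, so the policy knows only their posterior laws. A probe is \emph{live} until the first period in which $\E\mathcal D>4C_0$, when it is retired. Its record stays in the summaries.

\begin{lemma}[Probes]\label{lem:probe}
Let $\varphi(s)=\min\{s^2,|s|\}$. The constants $C_0,C_1$ can be chosen so that:
\begin{enumerate}
\item[(i)] At creation, $\E\mathcal D\le C_0$.
\item[(ii)] In a stalled period, a live probe with the current label of an active scale is unsound with probability at most $C\nu^{-4}M\ell^{-\alpha}$. For every summary $Z$,
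\[
F=\frac1\omega\int_{w_1}^{w_2}(m-\bar m)(\bar u+w)\,dw
\quad\text{satisfies}\quad
\E\varphi(\E[F\mid Z])\le\frac{C\tau K(Z)}{T\eta}.
\]
\item[(iii)] Under the prior, Algorithm~\ref{alg} creates at most $Cn^32^j$ probes with $\tau\ge2^{-j}$ in expectation.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Pricing with multiresolution summaries, for a given prior}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Observe the covariate, update the posterior, and retire probes with $\E\mathcal D>4C_0$.
\If{$\Delta_0\le n^{54}\eta$}
\State Post the grid price nearest to $p^\circ$.
\Else
\If{no grid price is informative}
\State Create a probe for each active scale whose label has no live probe.
\EndIf
\State Post the lowest price that is informative for the updated summaries.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

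\subsection{Upper Bound}

The main task is to show that the last line of Algorithm~\ref{alg} can always be executed. We first show that a stalled period with a full set of probes has an accurate index.

\begin{proposition}[Alignment]\label{prop:align}
Suppose a period is stalled and every active scale has a live probe with its current label. Then $\E|\delta|^\alpha\le C_2\lambda^2\Delta_0$ for a constant $C_2$.
\end{proposition}

Once the index is accurate, any substantial revenue gain must appear in a bridge, and this makes some price informative.

\begin{proposition}[Search]\label{prop:search}
No stalled period satisfies $\E|\delta|^\alpha\le C_2\lambda^2\Delta_0$.
\end{proposition}

Every period therefore has low regret or satisfies \eqref{eq:informative}. Each summary $Z$ can supply only $\widetilde{\mathcal O}(K(Z))$ information over the horizon, which gives the main result.

\begin{theorem}[Regret upper bound]\label{thm:upper}
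Under Assumptions~\ref{a1}--\ref{a3}, for all $\beta\ge1$, $d\ge1$ and $T\ge2$,
\begin{align*}
\mathfrak R(d,T)&\le C(\log T)^{54}\Bigl(\hor+\sqrt{dT}+\mix\Bigr),\\
\mathfrak R^+(d,T)&\le C(\log T)^{54}\Bigl(\hor+\sqrt{dT}\Bigr).
\end{align*}
\end{theorem}

The third term equals $T(d/T)^{2\beta/(\beta+4)}$. For $d<T$ it exceeds $\sqrt{dT}$ exactly when $\beta<4/3$. We have not optimized the power of the logarithm.

\subsection{Lower Bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose $C_xC_\theta\ge2$. There are constants $\bar L,c,T_0$ such that the following hold for $L_g\ge\bar L$ and $T\ge T_0$.
\begin{enumerate}
\item[(i)] If $d\le\sqrt T$, then $\mathfrak R^+(d,T)\ge c\bigl(\hor+\sqrt{dT}\bigr)$, even for binary demand.
\item[(ii)] If $1\le\beta<4/3$ and $d\le T^{3/7}$, then $\mathfrak R(d,T)\ge c(\log T)^{-4}\mix$, even for i.i.d.\ covariates.
\end{enumerate}
\end{theorem}

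The first term in (i) is Theorem~5.6 of \citet{GZMZ}. Since $\mathfrak R\ge\mathfrak R^+$, the two theorems combine as follows.

\begin{corollary}[Joint minimax rate]
Under the conditions of Theorem~\ref{thm:lower}, up to powers of $\log T$,
\[
\mathfrak R(d,T)\asymp
\begin{cases}
\hor+\sqrt{dT}, & \beta\ge4/3,\ d\le\sqrt T,\\[1mm]
\hor+\mix, & 1\le\beta<4/3,\ d\le T^{3/7}.
\end{cases}
\]
Under a revenue floor or binary demand, the first line holds for every $\beta\ge1$.
\end{corollary}

\paragraph{Construction overview.}
For part (ii), revenue is flat at a small level $\kappa$, apart from an oscillation of height $\eta=h^\beta$ and period $2h$ at an unknown location. The oscillation averages out unless the index is known to accuracy $h$. Reaching that accuracy takes about $d/h^2$ observations that are sensitive to the index. A nearly optimal price produces one with probability about $\kappa$. A high price produces one at regret $\kappa$. With $\kappa=\sqrt\eta$, a policy with regret below $T\eta$ obtains only about $T\kappa$ such observations from either source. Solving $T\kappa=d/h^2$ gives the third term.

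\section{Conclusion and Future Research}

In semiparametric pricing with multimodal revenue, the dimension need not multiply the nonparametric rate. For $\beta\ge4/3$, up to $T^{1/(2\beta+1)}$ covariates cost only logarithmic factors. For smaller $\beta$, instances with low revenue reduce this threshold to $T^{(3\beta-2)/(4\beta+2)}$.

Two questions remain. One is whether a polynomial-time policy attains these rates. The other is the exact rate in dimensions beyond those of Theorem~\ref{thm:lower}, where the norm bound on $\bm\theta_\star$ starts to restrict the hard instances.

\appendix
\section{Proofs}

\paragraph{Proof roadmap.}
Section~\ref{app:model} proves the stability lemma and Section~\ref{app:policy} proves the lemmas about the policy. Section~\ref{app:upper} proves the two propositions and the upper bound. Section~\ref{app:lower} proves the lower bounds and can be read independently.

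\subsection{Proofs for the Model}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $f=\rho(u,\cdot)$. If $\alpha=1$, the claim follows because $f$ is $C$-Lipschitz. Otherwise $f'$ is $(\alpha-1)$-H\"older with constant $C$. Move from $w$ in the direction in which $f$ increases. The slope keeps at least half its size for a distance $c|f'(w)|^{1/(\alpha-1)}$. This move cannot reach the endpoint $b-1$, because $f(b-1)\le0\le f(w)$. If $w=b-1$, then $u+w=0$ and $f'(w)\ge0$, so the move is inward. Hence
\[
|f'(w)|\le C(R(u)-f(w))^{1-1/\alpha}.
\]
Insert this in $|f(w')-f(w)|\le|f'(w)||w'-w|+C|w'-w|^\alpha$. Young's inequality and $s^{1-\alpha}\le1/s$ give the claim.
\end{proof}

\subsection{Proofs for the Policy}\label{app:policy}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
There are finitely many deterministic finite policies, so each environment defines a bounded vector of expected regrets. Apply the minimax theorem to the simplex of mixtures of policies and the convex hull of these vectors. It gives a mixture with regret at most $\mathcal R$ in every environment.

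Implement the mixture by drawing each price afresh from its conditional law given the finite history. This leaves the law of play unchanged. Past random seeds can now be simulated from the past history. A covariate rule that sees those seeds is therefore just another randomized environment.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
Suppose $I'$ lies to the right of $I$; the other case is symmetric. Let $D=\operatorname{dist}(I,I')$. Every point of $I'$ exceeds every point of $I$ by an amount in $[D,3D]$. So the difference quotients of $\varsigma\mapsto\max_{I'}f_\varsigma-\max_If_\varsigma$ lie in $[D,3D]$. Let $\varsigma_0$ be the zero of this function. This gives the first inequality without $\eta$.

Let $w'$ maximize $f_{\varsigma_0}$ on $I'$. For $\varsigma\ge\varsigma_0$ and $w\in I$,
\[
f_\varsigma(w')-f_\varsigma(w)\ge(\varsigma-\varsigma_0)(w'-w)\ge G(\varsigma).
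\]
The function $1/(g+\eta)$ is $LT$-Lipschitz because $\eta^2\ge1/T$. Hence $|\varsigma_0|\le LT$. Moving $w'$ and $\varsigma_0$ to adjacent multiples of $T^{-10}$ costs at most $CT^{-9}\le\eta$ in each inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
\emph{Part (i).} Bernoulli laws satisfy $\mathrm{kl}(s,s')\ge(\sqrt s-\sqrt{s'})^2\ge(s-s')^2/4$. At a grid price, apply this to the second feedback bit and use the failure of \eqref{eq:informative}. Lipschitz continuity extends the bound to all $p\in[0,1]$, with an extra term $CT^{-10}$. This term is absorbed because $\Delta(p)/(T\eta)\ge1/T$. For $p>1$, $m(p)=0$.

The first bit has mean $\Pp(v_t\ge p)$ given the environment and the covariate. Its average over the grid is $u+\mathcal O(T^{-10})$. Apply the same bound to this bit, use $\Delta(p)\le\bar R$, and average by Jensen's inequality.

\emph{Part (ii).} Apply (i) to $Z_{j_h}^+$, whose size is at most $3T\eta^2$ by \eqref{eq:budget}. This summary determines $m$ within $C\eta$ and $u$ within $CT^{-10}$, which gives the first two claims. Then
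\[
\E|r^\star-V^\circ|\le\Delta_0+\E|r(p^\circ)-V^\circ|\le\Delta_0+C\sqrt{\eta\Delta_0}\le2\Delta_0 .
\]

\emph{Part (iii).} Let $\pi_z=\Pp(Z=z)$ and $\psi_z(p)=\E[r(p)\mid Z=z]-\bar r(p)$. By (i),
\[
\sum_z\pi_z\psi_z(p)^2\le CK(Z)\Delta(p)/(T\eta).
\]
Put $\xi=\max_W(\psi_Z-\lambda\Delta)_+$, and let $p_z$ be a maximizer when $Z=z$. Split $W$ into $N\le1+|W|/h$ bins of length at most $h$. Fix a bin, and let $\mathcal S$ contain the values $z$ for which $\xi>0$ and $p_z$ lies in the bin.

On this bin, $\psi_z$ is within $C\eta$ of a polynomial $P_z$ of degree below $\beta$. The matrix $(\sqrt{\pi_z\pi_{z'}}P_z(p_{z'}))_{z,z'\in\mathcal S}$ has rank at most $\lceil\beta\rceil$. Its trace is therefore at most $C$ times its Frobenius norm. Replacing $P_z$ by $\psi_z$ on both sides,
\[
\sum_{z\in\mathcal S}\pi_z\psi_z(p_z)\le C\Bigl(\frac{K(Z)}{T\eta}\sum_{z\in\mathcal S}\pi_z\Delta(p_z)\Bigr)^{1/2}+C\eta\sum_{z\in\mathcal S}\pi_z .
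\]
The first term on the right is at most $\lambda\sum_{\mathcal S}\pi_z\Delta(p_z)+CK(Z)/(\lambda T\eta)$. Summing over bins gives $\E\xi\le CNK(Z)/(\lambda T\eta)+C\eta\le C\eta\lambda^{-3}$. So $\xi$ is small.

\emph{Part (iv).} We have $|\delta|\le\lambda\bar R+\delta^2/(\lambda\bar R)$, and the last term is small by (ii). When $w_{\mathsf m}$ exists, $g(w_{\mathsf m})=\mathsf m$. Let $\tilde p_{\mathsf m}\in[0,1]$ be the positive part of $\bar u$ plus the rounded $w_{\mathsf m}$. It is $Z_0$-measurable, and $r(\tilde p_{\mathsf m})\ge\mathsf m\tilde p_{\mathsf m}-L(|\delta|+\eta)$. Condition on $Z_0$ and use (iii) with $W=[0,1]$. One small $\xi$ then satisfies
\[
\mathsf m\tilde p_{\mathsf m}\le\bar r(\tilde p_{\mathsf m})+C\lambda\bar R+\xi\qquad\text{for all such }\mathsf m .
\]
If $r^\star\ge2\eta$, choose the dyadic $\mathsf m$ with $\mathsf m\le m(p^\star)<2\mathsf m$. The definition of $w_{\mathsf m}$ gives $u+w_{\mathsf m}\ge p^\star$, and the optimality of $p^\star$ gives $u+w_{\mathsf m}\le2p^\star$. So $\tilde p_{\mathsf m}$ lies in the stated interval, and $r^\star\le2\mathsf m\tilde p_{\mathsf m}+2(|\delta|+\eta)$. This proves the bound on $r^\star$. Taking expectations gives $\bar R\le2V^\circ+C\lambda\bar R+2\eta$, so $\bar R\le3V^\circ$.
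\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
At an active scale, $\eta\le\Delta_0\le M\le\ell^\alpha/n\le x/n$ and $\E|\delta|\le\ell$. At creation, $p_2(\mu-\omega)\le p^\circ\mu$, so
\begin{equation}\label{eq:length}
(w_2-w_1)/\omega\le2/\hat\mu .
\end{equation}
On $[p_1,p_2]$ we have $\mu-\omega\le\bar m\le\mu$. Hence $\bar r\ge V^\circ-x$ and $\Delta\le2x$ there.

\emph{Part (i).} Consider the event on which $|\delta|\le\nu^2\ell$, $r^\star\le V^\circ+x$, and $|m(p_i)-\bar m(p_i)|\le\nu x$ for $i=1,2$. By Markov's inequality and Lemma~\ref{lem:info}(ii), it fails with probability at most $C\nu^{-4}M\ell^{-\alpha}$. On it, $r^\star-r(p_i)\le3x$. For $w=p_i-u$ and $|s|\le2\nu^2\ell$, Lemma~\ref{lem:stab} with parameter $\nu$ gives
\[
(p_i+s)\,|g(w+s)-g(w)|=|\rho(u,w+s)-\rho(u,w)-s\,m(p_i)|\le C\nu x .
\]
Here $p_i+s\ge p^\circ/2$ and $w_i=w-\delta$. So $g(w_i+s)$ is within $C\nu\omega$ of $\bar m(p_i)$ for all $|s|\le\nu^2\ell$. For a suitable $C_1$, the probe is sound on this event. This bounds the mean of the first term of $\mathcal D$.

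For the second term, take $p\in[p_1,p_2]$ and $w=p-\bar u$. Then $p\,(m(p)-g(w))=r(p)-\rho(u,w)-\delta g(w)$. Lemma~\ref{lem:stab} with parameter $1$ yields
\[
p\,(m(p)-g(w))_+\le r^\star-r(p)+C|\delta|^\alpha+|\delta|\,m(p).
\]
The right side has mean at most $Cx$, because $\E|m(p)-\bar m(p)|\le Cx$ and $\mu\ell\le2x$. Therefore $\E(\mu-g(w))_+\le C\omega$.

\emph{Part (ii).} The probability bound follows from $\E\mathcal D\le4C_0$. Let $p_c=x/\omega$ be the value of $p^\circ$ at creation. Equality of labels gives $p_c\mu_0\ge V^\circ-x$. It also gives $p:=\bar u+w\ge p_c-\tau\ge p^\circ/4$ for $w\in[w_1,w_2]$. Hence $\bar m(p)\le V^\circ/p\le8\hat\mu$, and
\[
\rho(u,w)_+\ge(u+w)\min\{g(w),\mu_0\}\ge V^\circ-x-p_c(\mu_0-g(w))_+-(\tau+|\delta|)\mu_0 .
\]
Lemma~\ref{lem:stab} with parameter $1/2$ gives $r^\star-r(p)\le2(r^\star-\rho(u,w)_+)+C|\delta|^\alpha$. So the average of $\Delta(\bar u+w)$ over $[w_1,w_2]$ is at most $Cx(1+\E\mathcal D)\le Cx$.

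Let $H(p)=|\sqrt{\E[m(p)\mid Z]}-\sqrt{\bar m(p)}|$, and let $Q$ be the average of $H(\bar u+w)^2/\hat\mu$ over $[w_1,w_2]$. Lemma~\ref{lem:info}(i) gives $\E Q\le C\tau K(Z)/(T\eta)$. Since $|\E[m\mid Z]-\bar m|\le2\sqrt{\bar m}\,H+H^2$, inequality \eqref{eq:length} gives $|\E[F\mid Z]|\le C(\sqrt Q+Q)$. Thus $\varphi(\E[F\mid Z])\le CQ$.

\emph{Part (iii).} Call a creation \emph{successful} if the probe is never retired and if $|\delta|\le\tau$ and $|r^\star-V^\circ|\le x$ in the period of creation. The posterior mean of $\mathcal D$ is a nonnegative martingale. By (i) and the maximal inequality, the probe is retired with probability at most $1/4$. The other two conditions fail with probability at most $3/n$. So each creation succeeds with conditional probability at least $1/2$.

Fix $(\ell,\hat\mu,\hat p,\hat M)$. The last two entries of a label specify a rectangle in a grid of mesh $\tau\times x$. Successful creations have distinct rectangles. Each of these equals or touches a rectangle met by the graph of $R$ inside $[0,1]\times[0,3\hat\mu]$. Since $R$ is nondecreasing, there are at most $C/\tau$ such rectangles. The expected number of creations is therefore at most $C/\tau$.

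Doubling $\ell$ at least doubles $\tau$, so the sum over scales with $\tau\ge2^{-j}$ is at most $C2^j$. By Lemma~\ref{lem:info}(iv), $\mu,p^\circ,M\in[\eta,2]$. There are thus at most $Cn^3$ triples $(\hat\mu,\hat p,\hat M)$.
\end{proof}

\subsection{Proofs for the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
We show that
\begin{equation}\label{eq:tail}
z^\alpha\,\Pp(|\delta|>z)\le Cn^{-7}M\qquad\text{for every dyadic }z\le1\text{ with }z^\alpha\ge n^{-6}M .
\end{equation}
There are at most $n$ such $z$. Summing gives $\E|\delta|^\alpha\le Cn^{-6}(\Delta_0+\E|\delta|^\alpha)$, which proves the proposition.

\emph{Step 1: a chain of scales.} Fix $z$ and a dyadic $\Lambda\in[n^{44},2n^{44})$. Let $\ell_i=2^i\Lambda z$, so that $\ell_i^\alpha\ge nM$. Let $k\le n$ be the first $i\ge0$ for which $\ell_i$ is not active. For $i\le k$ put
\[
\tau_i=\min\{\ell_i+\ell_i^\alpha/\hat\mu,\ \hat\mu/(16L)\}.
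\]
Then $1/T\le\tau_i\le\tau_{i+1}\le4\tau_i$. Moreover $\tau_i\le C\ell_i^\gamma$, where $\gamma=\alpha/2$ in general. Under a revenue floor, $\mu\ge V^\circ\ge r_0/3$ and we can take $\gamma=1$. We claim that
\begin{equation}\label{eq:key}
z^{\alpha-2}\le T\eta^2,\qquad z^{\alpha-2}d\,\tau_i\le C(\ell_i/z)\,T\eta^2 .
\end{equation}
For $\alpha=2$ this is immediate from \eqref{eq:budget}. For $\alpha=\beta<2$ we have $z\ge h$, so $z^{\alpha-2}\le1/h$. Also $\tau_i\le C(\ell_i/z)z^\gamma$, and $dz^{\beta+\gamma-2}\le d\max\{1,h^{\beta+\gamma-2}\}\le T\eta^2$. This is the only place where the third term of the rate is used.

\emph{Step 2: one estimate of $\delta$ at each scale.} For $i<k$, let $F_i$ be the variable of Lemma~\ref{lem:probe}(ii) for the probe at scale $\ell_i$. Define
\[
\hat\delta_i=\frac1\omega\Bigl(\text{rounded }\int_{w_1}^{w_2}g\ -\int_{w_1}^{w_2}\bar m(\bar u+w)\,dw\Bigr).
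\]
Let $A_i$ be the event that the probe is sound and that the value of $\delta$ computed from $\bm\theta^\sharp$ and the observed covariate is at most $\nu^2\ell_i/2$ in absolute value. Since $m(\bar u+w)=g(w+\delta)$,
\[
\int_{w_1}^{w_2}m(\bar u+w)\,dw=\int_{w_1}^{w_2}g-\int_0^\delta\bigl[g(w_1+s)-g(w_2+s)\bigr]ds .
\]
Together with Lemma~\ref{lem:probe}(ii) and Markov's inequality, this gives
\begin{equation}\label{eq:linear}
|F_i-\hat\delta_i+\delta|\le C_1\nu|\delta|+T^{-9}\ \text{ on }A_i,
\qquad z^\alpha\Pp(A_i^c)\le C\nu^{-4}Mz/\ell_i .
\end{equation}
For $i=k$, set $F_k=-\delta$ and $\hat\delta_k=0$, and let $A_k$ be the sure event. Then \eqref{eq:linear} still holds. For every $i\le k$ and every summary $Z$,
\begin{equation}\label{eq:Finfo}
\E\varphi(\E[F_i\mid Z])\le C\tau_iK(Z)/(T\eta).
\end{equation}
For $i<k$ this is Lemma~\ref{lem:probe}(ii). For $i=k$ it is Lemma~\ref{lem:info}(i), because $\bar R\le3\mu\le C\tau_k$.

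\emph{Step 3: comparing adjacent scales.} Let $j$ be the least integer with $2^{-j}\le\tau_i$, and write $Y_i=Z_j$ and $Y_i^+=Z_j^+$. For $i<k$, the summary $Y_i$ determines $\hat\delta_i$ and $\hat\delta_{i+1}$. The summary $Y_i^+$ determines the event $B_i=A_i\cap A_{i+1}$. Put $\hat F_{il}=\E[F_l\mid Y_i^+]$. Subtract the two instances of \eqref{eq:linear} on $B_i$ and condition on $Y_i$:
\begin{align}
|\hat\delta_i-\hat\delta_{i+1}|\,\Pp(B_i\mid Y_i)\le{}&\sum_{l=i}^{i+1}\Bigl(|\E[F_l\mid Y_i]|+\E\bigl[|\hat F_{il}|\one_{B_i^c}\mid Y_i\bigr]\Bigr)\notag\\
&+2C_1\nu\,\E\bigl[|\delta|\mid Y_i\bigr]+2T^{-9}.\label{eq:adjacent}
\end{align}
Conditioning \eqref{eq:linear} on $Y_0^+$ also gives
\begin{equation}\label{eq:bottom}
(1-C_1\nu)|\delta|\le|\hat\delta_0|+|\hat F_{00}|+CT^{-9}\qquad\text{on }A_0 .
\end{equation}
Let $s_i=(1+d\tau_i)/(T\eta)$. For $l\in\{i,i+1\}$ with $l\le k$, inequality \eqref{eq:Finfo} gives
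\[
\E\varphi(\E[F_l\mid Y_i])\le C/(T\eta),\qquad \E\varphi(\hat F_{il})\le Cs_i .
\]
By \eqref{eq:budget} and \eqref{eq:key}, $s_i\le2\eta$ and $z^{\alpha-2}s_i\le C\eta\ell_i/z$.

\emph{Step 4: the tail bound.} Let $z'=z/(100n)$. Markov's inequality gives the following bounds, for $i<k$ and $l\in\{i,i+1\}$.
\[
\begin{array}{ll}
\text{Event} & z^\alpha\times\text{its probability is at most}\\ \hline
A_0^c,\ \text{or }\Pp(B_i^c\mid Y_i)>1/2 & C\nu^{-4}M/\Lambda\\
|\hat F_{00}|>z/8 & C\Lambda\eta\\
|\E[F_l\mid Y_i]|>z' & Cn^2\eta\\
\E[|\hat F_{il}|\one_{B_i^c}\mid Y_i]>z' & Cn\bigl(\eta+\nu^{-2}\sqrt{\eta M}\bigr)\\
2C_1\nu\,\E[|\delta|\mid Y_i]>z' & Cn\nu M
\end{array}
\]
The fourth line uses $\E|\hat F_{il}|\one_{B_i^c}\le Cs_i+C(s_i\Pp(B_i^c))^{1/2}$ and $(z^{\alpha-2}s_i)(z^\alpha\Pp(B_i^c))\le C\nu^{-4}\eta M$. The fifth uses the $\alpha$th moment. Since $\eta\le n^{-54}M$, each entry is at most $Cn^{-8}M$.

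Suppose none of these $\mathcal O(n)$ events occurs. Then \eqref{eq:adjacent} gives $|\hat\delta_i-\hat\delta_{i+1}|\le12z'$ for all $i<k$. Since $\hat\delta_k=0$, we get $|\hat\delta_0|\le z/8$, and \eqref{eq:bottom} gives $|\delta|\le z$. This proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Suppose such a period exists. Then $|\delta|^\alpha/\lambda$ is small.

\emph{Step 1: reduction to one price range.} Let $\mathcal G=\{\xi_1\le\bar R/200\}$, with $\xi_1$ from Lemma~\ref{lem:info}(iv). Off $\mathcal G$ we have $r^\star\le C\xi_1$. On $\mathcal G$ we have $r^\star\le3\bar R$ and $|\delta|+\eta\le\bar R/100$.

Call a dyadic $a\in[\bar R/4,1]$ \emph{relevant} if $\bar r\ge\bar R/5$ somewhere in $[a/2,5a]$. On $\mathcal G\cap\{r^\star>\bar R/2\}$, Lemma~\ref{lem:info}(iv) shows that the dyadic $a$ with $a\le p^\star<2a$ is relevant. For each relevant $a$ we will find $\Xi_a\ge0$ with $\E\Xi_a\le Cn\lambda\Delta_0$ and
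\begin{equation}\label{eq:goal}
r^\star\le\bar R-\Delta_0/2+\Xi_a\qquad\text{on }\mathcal G\cap\{a\le p^\star<2a\}.
\end{equation}
Since $\Delta_0\le\bar R$, it follows that $r^\star\le\bar R-\Delta_0/2+C\xi_1+\sum_a\Xi_a$ everywhere. Taking expectations gives $\Delta_0\le Cn^2\lambda\Delta_0=C\Delta_0/n$, a contradiction.

\emph{Step 2: an anchor price.} Fix a relevant $a$. For $0\le i\le\lambda^{-2}/4$, let
\[
J_i=[a/2-i\lambda^2a,\ 5a+i\lambda^2a]\subset[a/4,6a].
\]
Because $\Delta$ takes values in $[\eta,1]$, some consecutive pair satisfies $\min_{J_{i+1}}\Delta\ge(1-\lambda)\min_{J_i}\Delta$. Let $p_0$ minimize $\Delta$ on this $J_i$. Put $w_0=p_0-\bar u$, $D=\Delta(p_0)$ and $V=\bar r(p_0)=\bar R-D$. Then $\bar R/5\le V\le4a$, and
\begin{equation}\label{eq:anchor}
\bar r(p)+\lambda\Delta(p)\le V+2\lambda D\qquad\text{for }p\in J_{i+1}.
\end{equation}
Below, $e$ denotes a variable of the form $C\lambda D+\xi$ with $\xi$ small. It may change between occurrences but does not depend on $w$. Conditional expectations preserve this form.

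\emph{Step 3: revenue in residual coordinates.} For $w\in J_{i+1}-\bar u$, define
\[
\tilde r(w)=(u+w)(g(w)+\eta),\qquad X(w)=u+Vf_{1/V}(w).
\]
Let $p=\bar u+w$. We have $r^\star-r(p)\le|r^\star-V^\circ|+D+V-r(p)$. Lemma~\ref{lem:stab} with parameter $\lambda$ and Lemma~\ref{lem:info}(ii) then give $|\tilde r(w)-r(p)|\le\lambda(V-r(p))+e$. Lemma~\ref{lem:info}(ii) also gives
\[
|r(p_0)-V|\le\lambda D+(r(p_0)-V)^2/(\lambda D)\le e .
\]
Hence
\begin{equation}\label{eq:transfer}
\tilde r(w)-V\le(1-\lambda)\bigl(r(\bar u+w)-V\bigr)+e,\qquad \tilde r(w_0)\ge V-e .
\end{equation}
On $\mathcal G$ we have $u+w\in[a/5,7a]$ and $0<\tilde r(w)\le20V$. There,
\begin{equation}\label{eq:X}
\tilde r(w)-V=\frac{\tilde r(w)X(w)}{u+w}\ge\frac{V\,X(w)}{u+w},
\end{equation}
because $X(w)$ has the sign of $\tilde r(w)-V$.

Choose $j_0$ with $\lambda^2a/4<2^{-j_0}\le\lambda^2a/2$. If $j_0>j_h$, then $|J_0|\le C\lambda^{-2}h$. Lemma~\ref{lem:info}(iii) for $Z_{j_h}^+$ and \eqref{eq:anchor} give $r\le V+e$ on $J_0$, which implies \eqref{eq:goal}. Assume from now on that $j_0\le j_h$.

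\emph{Step 4: bridge gains are small.} For $j_0\le j\le j_h$, choose nested level-$j$ cells $I_j\ni w_0$. Let $I_j^+$ be the union of $I_j$ and its two neighbors. Let $\mathcal C_j$ consist of the level-$j$ cells at distance at least $2^{-j}$ from $I_j$ that lie in $I_{j-1}^+$ (if $j>j_0$) or meet $J_0-\bar u$ (if $j=j_0$). All these cells lie in $J_{i+1}-\bar u$, and $Z_j$ contains the bridges from $I_j$ to the cells of $\mathcal C_j$.

Let $G_j$ be the largest gain $G(1/V)$ among these bridges, or zero if there are none. Let $w_j'$ be the point of a bridge attaining it. Both are $Z_j$-measurable. We claim that
\begin{equation}\label{eq:gain}
\tfrac17V\min\{VG_j/a,\,1\}\le\tilde r(w_j')-V+e\qquad\text{on }\{G_j>0\}.
\end{equation}
On $\mathcal G\cap\{\tilde r(w_0)\ge V/2\}$, relations \eqref{eq:transfer} and \eqref{eq:X} give $X(w_0)\ge-ae/V$. Lemma~\ref{lem:bridge} gives $X(w_j')\ge X(w_0)+V(G_j-\eta)$. The inequality in \eqref{eq:X} then yields \eqref{eq:gain}. Off this event, $V\le e$ and $\tilde r(w_j')\ge-2|\delta|\ge-e$, so \eqref{eq:gain} holds there too.

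Insert \eqref{eq:transfer} into \eqref{eq:gain} and condition on $Z_j$. The prices $\bar u+w_j'$ lie in a fixed subinterval of $J_{i+1}$ of length $C\lambda^{-2}2^{-j}$. Since $K(Z_j)=2^j\le2/h$, Lemma~\ref{lem:info}(iii) applies. With \eqref{eq:anchor}, it gives
\begin{equation}\label{eq:smallgain}
V\min\{VG_j/a,\,1\}\le e .
\end{equation}

\emph{Step 5: summing over levels.} Work on $\mathcal G\cap\{a\le p^\star<2a\}$. Lemma~\ref{lem:info}(iii) for $Z_{j_h}^+$, with \eqref{eq:anchor} and \eqref{eq:transfer}, gives $\tilde r\le V+e$ on $I_{j_h}^+$. So $X\le ae/V$ there.

The set $I_j^+$ and the cells of $\mathcal C_j$ cover $I_{j-1}^+$ when $j>j_0$, and cover $J_0-\bar u$ when $j=j_0$. The optimal residual $w^\star=p^\star-u$ lies in $J_0-\bar u$. Applying the first inequality of Lemma~\ref{lem:bridge} at each level,
\[
X(w^\star)\le ae/V+\sum_{j=j_0}^{j_h}V(3G_j+\eta).
\]
Also $X(w^\star)\le p^\star\le2a$. By \eqref{eq:X},
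\[
r^\star-V\le\tilde r(w^\star)-V\le\frac{20V}{a}X(w^\star)_+\le e+C\sum_j\Bigl(V\min\{VG_j/a,1\}+\eta\Bigr).
\]
By \eqref{eq:smallgain}, the right side is at most $Cn\lambda D$ plus a sum $\Xi_a$ of $\mathcal O(n)$ small variables. Finally, $V+Cn\lambda D\le\bar R-D/2\le\bar R-\Delta_0/2$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bounds are trivial when $T$ is below a constant or $\eta\ge1$. Otherwise fix a prior, supported on instances with a floor when bounding $\mathfrak R^+$. By Propositions~\ref{prop:align} and~\ref{prop:search}, no period remains stalled after the missing probes are created. So Algorithm~\ref{alg} is well defined.

For a summary $Z$, track its conditional entropy given the observed history, averaged under the prior. Initially it is at most $Cn^7K(Z)$. Indeed, $Z_j$ lists at most $C\lambda^{-2}2^j$ numbers of $Cn$ bits each, and $\bm\theta^\sharp$ has $Cdn$ bits.

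Observing a covariate cannot increase this entropy. Appending a probe record increases it by at most $Cn$. Observing the feedback decreases it by the mean of $\mathcal I(Z;p_t)$. By Lemma~\ref{lem:probe}(iii), the expected total of $\mathcal I(Z;p_t)$ over the horizon is at most $Cn^7K(Z)$.

There are $2(n+1)$ summaries. By \eqref{eq:informative}, periods that execute the last line of the algorithm contribute Bayesian regret at most $Cn^8T\eta$. The other periods contribute at most $Cn^{54}T\eta$. Lemma~\ref{lem:dual} and the definition of $\eta$ complete the proof.
\end{proof}

\subsection{Proofs for the Lower Bound}\label{app:lower}

Notation in this subsection is local. We use two results of \citet{GZMZ}.
\begin{itemize}
\item Their Theorem~5.6, whose proof uses binary demand and a constant covariate: for large enough $L_g$ and $T$, every policy has worst-case expected regret at least $cT^{(\beta+1)/(2\beta+1)}$.
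\item Their Lemma~5.8, at index $1/2$: there are $0<p_L<p_U<1$ and a $C^\infty$ survival function $g_0$ of a zero-mean law on $[-b,b]$ such that $p\,g_0(p-1/2)\le V_0:=(1-b)/2$ on $[0,1]$, with equality on $[p_L,p_U]$.
\end{itemize}
The first result settles $d=1$, so let $d'=d-1\ge1$. We take $\mathcal X=\{(1,\bm\xi):\|\bm\xi\|_2\le2\}$ and $\bm\theta_\star=(1/2,\bm\vartheta)$, with $\|\bm\vartheta\|_2\le(1/2-b)/2$. Since $C_xC_\theta\ge2$, a reciprocal rescaling of covariates and parameters meets the norm bounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Only the term $\sqrt{dT}$ needs proof. Use binary demand with link $g_0$. Present each covariate $(1,\bm e_i)$ for a block of $k=\lfloor T/d'\rfloor$ periods. Let the coordinates of $\bm\vartheta$ be independent uniform signs times $\zeta=c_1/\sqrt k$. For a small constant $c_1$ this is admissible, because $d\le\sqrt T$.

Using the residuals $p_L-1/2$ and $p_U-1/2$,
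\[
R(\tfrac12+\zeta)+R(\tfrac12-\zeta)\ge2V_0+\zeta V_0(1/p_L-1/p_U).
\]
At any single price, the two revenues sum to at most $2V_0+C\zeta^2$, by Taylor's theorem. So the two regrets of any price sum to at least $c\zeta$.

A nonnegative function on $\mathbb R$ with bounded second derivative has a Lipschitz square root. Apply this to $g_0$ and $1-g_0$. In each period of block $i$, the outcome laws under the two signs of $\vartheta_i$ have Hellinger affinity at least $1-C\zeta^2$. The laws of the history through that block have affinity at least $(1-C\zeta^2)^k$. For small $c_1$, their total variation distance is at most $1/2$. Each period of each block thus has Bayesian regret at least $c\zeta$. The total is at least $cd'k\zeta\ge c\sqrt{dT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Set
\[
h=\bigl(d/(n^6T)\bigr)^{2/(\beta+4)},\qquad \eta=h^\beta,\qquad \kappa=\sqrt\eta,\qquad\text{so that}\qquad T\kappa h^2=d/n^6 .
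\]
It suffices to prove regret $cT\eta/n$. If $h\le T^{-1/(2\beta+1)}$, this follows from the horizon lower bound. Otherwise $T^{-1/3}\le h\le T^{-3/14}$ and $d\ge T^{1/6}$. The condition $d\le T^{3/7}$ also gives $dh^2\le n^{-4}$. Note that $h/\kappa$ is polynomially small in $T$.

\emph{Step 1: a flat baseline.} Let $b_0=\min\{b,0.01\}/2$. The baseline shock is $\epsilon=U+N$. Here $U$ is uniform on $[-b_0,b_0]$, and $N$ is an independent $\mathcal N(0,n^{-2})$ variable conditioned on $|N|\le b_0/4$. The density of $\epsilon$ is $Cn$-Lipschitz and at most $1/(2b_0)$, with equality on $[-3b_0/4,3b_0/4]$. Let $S_0$ be its survival function. Define
\[
\Phi(p)=\int_0^\infty\frac{e^{-sp}}{\E e^{s\epsilon}}\,ds .
\]
Since $1\le\E e^{s\epsilon}\le e^{2b_0s}$, we have $1/(p+2b_0)\le\Phi(p)\le1/p$ and $|\Phi^{(i)}(p)|\le i!/p^{i+1}$. Moreover $\E\Phi(p-\epsilon)=1/p$ for $p>2b_0$.

Fix a smooth cutoff $0\le\chi\le1$, supported in $[0.1,0.4]$ and equal to one on $[0.15,0.35]$. Put
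\[
q_1(z)=\chi(\tfrac12-z)\Bigl(\kappa\,\Phi(\tfrac12-z)-\frac h{4b_0}\Bigr),\qquad
\tilde q(z)=q_1(z)+\tfrac12\one\{\tfrac14-h\le z<\tfrac14\}.
\]
Then $0\le q_1\le10\kappa$. On a sale, let $y_t=1$ with probability $\tilde q(v_t-p_t)$, and $y_t=1/T$ otherwise. This satisfies Assumption~\ref{a2}.

Let $\tilde g_0(w)=\E\tilde q(\epsilon-w)$. At $w=p-1/2$, the indicator contributes at most $h/(4b_0)$. Equality holds for $|p-1/4|\le b_0/2$, and the contribution is zero for $|p-1/4|>3b_0$. For $|p-1/4|\le3b_0$ the cutoff equals one throughout the expectation. Therefore
\begin{equation}\label{eq:flat}
\tilde g_0\le11\kappa,\qquad p\,\tilde g_0(p-\tfrac12)\le\kappa,\quad\text{with equality in the latter for }|p-\tfrac14|\le b_0/2 .
\end{equation}

\emph{Step 2: hidden oscillations.} Fix a smooth $0\le\phi\le1$ supported in $[-1/4,1/4]$, with $\phi(0)=1$. For integers $k$, let
\[
\psi_k(v)=2^{-k}\sum_{i=0}^k(-1)^i\binom ki\phi(v-i),
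\]
and take $k=3n$. We have $\int\psi_k=0$ and $\psi_{k+1}(v)=(\psi_k(v)-\psi_k(v-1))/2$. The Fourier transform satisfies $|\hat\psi_k(s)|=|\hat\phi(s)||\sin(s/2)|^k$. The function $\psi_k$ and its first two derivatives are bounded by $C/\sqrt k$, and $\max(-\psi_{k+1})\ge c/\sqrt k$.

For $1\le j\le J=\lfloor b_0/(4n^3h)\rfloor$, put $w_j=jn^3h$ and
\[
S_j(w)=S_0(w)+\eta\,\psi_k\bigl((w-w_j)/h\bigr).
\]
The density changes by at most $C/\sqrt k$, and only where it equals $1/(2b_0)$. So $S_j$ is the survival function of a zero-mean law on $[-2b_0,2b_0]$. Under this law, $\tilde g_j(w)=\E\tilde q(\epsilon-w)$ satisfies
\begin{align}
\tilde g_j(w)&=\E q_1(\epsilon-w)+\tfrac12\bigl[S_0(w+\tfrac14-h)-S_0(w+\tfrac14)\bigr]-\eta\,\psi_{k+1}\Bigl(\frac{w+1/4-w_j}h\Bigr)\notag\\
&=\tilde g_0(w)-\eta\,\psi_{k+1}\Bigl(\frac{w+1/4-w_j}h\Bigr)+\mathcal O(T^{-3}).\label{eq:gj}
\end{align}
For the second line, the change in $\E q_1(\epsilon-w)$ is $\eta\int q_1'(s-w)\psi_k((s-w_j)/h)\,ds$. Moving $14$ finite differences onto $q_1'$ bounds it by $Ch^{14}\le CT^{-3}$.

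The three terms in the first line have $\beta$-H\"older constants at most $C\kappa$, $Cnh^{2-\beta}$ and $C$. The link is $S_j/T+(1-1/T)\tilde g_j$. It therefore satisfies Assumption~\ref{a3} with a constant $\bar L$.

\emph{Step 3: covariates and regret.} Let $\sigma=nh$. Draw $\bm\vartheta\sim\mathcal N(0,\sigma^2I_{d'})$ and, independently, i.i.d.\ $\bm\xi_t\sim\mathcal N(0,I_{d'}/d')$. Write $\zeta_t=\bm\xi_t^\top\bm\vartheta$. With probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|\bm\vartheta\|_2\le2\sigma\sqrt{d'}=o(1),\qquad \max_t\|\bm\xi_t\|_2\le2,\qquad \max_t|\zeta_t|\le n^2h .
\end{equation}
The actual prior and covariate law are these Gaussians conditioned on the first two bounds. This changes all probabilities by $o(1)$.

Call a price \emph{high} if it exceeds $0.45$, and \emph{low} otherwise. Define
\[
A_j=\{p:|p-\tfrac14-w_j|\le2n^2h\},\qquad A_j'=\{p:|p-\tfrac12-w_j|\le2n^2h\}.
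\]
The sets $A_j$ are disjoint. Under \eqref{eq:good} and instance $j$, relations \eqref{eq:flat} and \eqref{eq:gj} show that a price outside $A_j$ has regret at least
\[
c\eta/\sqrt n-22\kappa n^2h-C/T\ge\eta/n .
\]
A high price has regret at least $\kappa/2$.

Under \eqref{eq:good}, a low price always sells and a high price never gives $y_t=1$. The feedback is thus one bit: $\one\{y_t=1\}$ at low prices and $\one\{y_t>0\}$ at high prices. Up to $\mathcal O(T^{-3})$, its mean under instance $j$ is its baseline mean plus
\[
\Psi_t(\bm\vartheta)=
\begin{cases}
-\eta\,\psi_{k+1}\bigl((p_t-\tfrac14-w_j-\zeta_t)/h\bigr), & p_t\in A_j,\\
\eta\,\psi_k\bigl((p_t-\tfrac12-w_j-\zeta_t)/h\bigr), & p_t\in A_j',\\
0,&\text{otherwise}.
\end{cases}
\]

\emph{Step 4: separating the two sources of information.} Let $\Upsilon_p(z)=\E\tilde q(z+U-p)$ for low $p$, and $\Upsilon_p(z)=\Pp(z+U\ge p)$ for high $p$. The baseline mean of the bit is $\E\Upsilon_p(1/2+\zeta_t+N)$. Define weights
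\[
\begin{array}{lll}
\omega=\kappa\one\{|p-\tfrac14|\le b_0/2\}, & \omega'=11\kappa, & \text{for low }p,\\[1mm]
\omega=\tfrac14\one\{|p-\tfrac12|\le b_0/2\}, & \omega'=1-\omega, & \text{for high }p.
\end{array}
\]
If $|z-1/2|\le b_0/4$, then $0\le\Upsilon_p(z)-\omega/2\le\omega'$. Indeed, where $\omega>0$, $\Upsilon_p(z)$ lies in $[\kappa,11\kappa]$ for low $p$ and in $[1/8,7/8]$ for high $p$.

Define an experiment $\Pp_j$, with the unconditioned Gaussian laws, that generates the bit as follows.
\begin{itemize}
\item With probability $\omega$, toss a \emph{coin} with mean $1/2+\Psi_t(\bm\vartheta)/\omega$.
\item With probability $\omega'$, make a \emph{query} $z\sim\mathcal N(1/2+\zeta_t,n^{-2})$. Output a bit with mean $(\Upsilon_{p_t}(z)-\omega/2)/\omega'$, clipped to $[0,1]$.
\item Otherwise output zero.
\end{itemize}
Under \eqref{eq:good}, the mean of this bit is within $CT^{-3}$ of the true one. So $\Pp_j$ can be coupled with instance $j$ with failure probability $o(1)$. Let $\Pp_0$ be the same experiment with fair coins. It does not depend on $j$.

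Stop the experiment after $m_1=\lceil T\kappa\rceil$ high prices. Stop it also just before any query that would violate
\begin{equation}\label{eq:reservoir}
n^2\sum_{\text{queries}}\bm\xi_t\bm\xi_t^\top\preceq\tfrac12\sigma^{-2}I .
\end{equation}
The second kind of stop has probability $o(1)$. Indeed, with probability $1-o(1)$ there are at most $24T\kappa$ queries. An $m\times d'$ standard Gaussian matrix has norm above $\sqrt m+\sqrt{d'}+s$ with probability at most $e^{-s^2/2}$. A union bound over all sets of $\lceil24T\kappa\rceil$ periods then bounds the norm of the sum by $C(1+nT\kappa/d)$. Finally, $n^2\sigma^2(1+nT\kappa/d)=n^4h^2+1/n=o(1)$.

All queries can be simulated from the single observation $Y\sim\mathcal N(\bm\vartheta,\sigma^2I)$. To see this, suppose we hold $Y'\sim\mathcal N(\bm\vartheta,Q^{-1})$, initially $Y$. By \eqref{eq:reservoir}, $Q'=Q-n^2\bm\xi_t\bm\xi_t^\top$ is positive definite. For independent $Y''\sim\mathcal N(\bm\vartheta,Q'^{-1})$ and a query $z$, the statistic
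\[
Q^{-1}\bigl(Q'Y''+n^2\bm\xi_t(z-\tfrac12)\bigr)
\]
is sufficient for $\bm\vartheta$ and has the law of $Y'$. Hence $(Y'',z)$ can be drawn from $Y'$ without knowing $\bm\vartheta$, and we continue with $Y''$.

Generate the queries in this way, and include $Y$ and all draws other than $\bm\vartheta$ in the transcript. Under $\Pp_0$, the law of $\bm\vartheta$ given the transcript is always $\pi_Y=\mathcal N(Y/2,\sigma^2I/2)$.

\emph{Step 5: the oscillation is undetectable.} Fix a policy and let $m_2=\lceil4T/J\rceil$. At most $J/4$ of the sets $A_j$ can be visited $m_2$ times. Choose $j$ for which this has $\Pp_0$-probability at most $1/4$. Stop the experiment also after $m_2$ visits to $A_j$.

Code the coins as signs $\varsigma_t$. Let $\Lambda_t(\bm\vartheta)$ be the product of $1+2\varsigma_s\Psi_s(\bm\vartheta)/\omega$ over the coins tossed through period $t$. The likelihood ratio of the transcript under $\Pp_j$ against $\Pp_0$ is $L_t=\int\Lambda_t\,d\pi_Y$.

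Under $\Pp_0$, a period with $p_t\in A_j\cup A_j'$ multiplies $\Lambda_t(\bm\vartheta)\Lambda_t(\bm\vartheta')$ by a factor with conditional mean at most $1+4\eta^2/\omega$. Other periods leave it unchanged. Since $\eta\le h$ and $m_2\le CTn^3h$,
\begin{equation}\label{eq:second}
\E_0[\Lambda_t(\bm\vartheta)\Lambda_t(\bm\vartheta')\mid Y]\le\exp\bigl(16m_1\eta^2+4m_2\eta^2/\kappa\bigr)\le e^{Cd/n^3}.
\end{equation}
Put $\Gamma_t(s)=\int\Lambda_{t-1}(\bm\vartheta)\,e^{-\mathrm is\bm\xi_t^\top\bm\vartheta/h}\,d\pi_Y$. Fourier inversion gives, whatever price is posted,
\[
\E_0|L_t-L_{t-1}|\le2\,\E_0\Bigl|\int\Lambda_{t-1}\Psi_t\,d\pi_Y\Bigr|
\le\int|\hat\phi(s)|\,|\sin(s/2)|^k\,\E_0|\Gamma_t(s)|\,ds .
\]
For $|s|\le1$, use $|\sin(s/2)|^k\le T^{-3}$ and $\E_0|\Gamma_t(s)|\le\E_0L_{t-1}=1$. For $|s|>1$, average over the fresh covariate:
\[
\E_{\bm\xi_t}|\Gamma_t(s)|^2=\iint\Lambda_{t-1}(\bm\vartheta)\Lambda_{t-1}(\bm\vartheta')\exp\Bigl(-\frac{s^2\|\bm\vartheta-\bm\vartheta'\|_2^2}{2d'h^2}\Bigr)d\pi_Y\,d\pi_Y .
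\]
Pairs with $\|\bm\vartheta-\bm\vartheta'\|_2^2\ge d'\sigma^2/2$ contribute at most $L_{t-1}^2e^{-n^2/4}$. The other pairs have $\pi_Y\otimes\pi_Y$-measure at most $e^{-d'/16}$, by the lower tail of the chi-square law. With \eqref{eq:second} and Jensen's inequality,
\[
\E_0|\Gamma_t(s)|\le e^{-n^2/8}+e^{Cd/n^3-d'/32}\le T^{-3}.
\]
Since $\hat\phi$ is integrable, $\E_0|L_T-1|\le CT^{-2}$.

\emph{Step 6: regret.} It follows that, under $\Pp_j$, the stop caused by $m_2$ visits to $A_j$ has probability at most $1/4+o(1)$. So under instance $j$, with probability at least $1/2$, the bounds \eqref{eq:good} hold and one of two things happens. Either $m_1$ high prices are posted, at total regret at least $T\kappa^2/2=T\eta/2$. Or at least $T-m_2\ge T/2$ prices fall outside $A_j$, at total regret at least $T\eta/(2n)$. Averaging over the prior, some admissible $\bm\vartheta$ gives expected regret at least $T\eta/(4n)$.
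\end{proof}

\end{document}
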